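# SpecDistill: Near-Optimal Knowledge Distillation via Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling a draft model for speculative decoding requires responses on which to query the teacher. Decoding a response of length $T$ from the teacher costs $T$ forward passes. Scoring a response of the student costs one pass, but may miss the contexts that matter. We determine how many passes distillation needs. For every learnable class of students, and for teachers that need not belong to it, the optimal number is given by one combinatorial dimension, up to a $\log T$ factor, factors independent of $T$, and a constant change in accuracy. It is attained by *SpecDistill*, which collects its data by speculative decoding while updating the drafter. For log-linear teachers and students of norm $B$ and rejection rate $\varepsilon$, the optimum is $B^2/\varepsilon^2+B^2\sqrt T/\varepsilon$ up to a factor $O(\sqrt{\log T})$, and gradient updates attain it. On this class, teacher decoding, on-policy distillation and all their mixtures need nearly $T$ passes. On another class they need $\Omega(T)$ passes while $O(\log^3T)$ suffice.

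## 1 Introduction

Large language models are slow to sample because each token requires a forward pass. Speculative decoding (SD) lets a small *draft* model propose tokens, which the large *target* model checks in one pass (Leviathan et al., 2023; Chen et al., 2023). Its speed depends on how often the proposals are accepted. DistillSpec (Zhou et al., 2024) raises this acceptance rate by knowledge distillation (KD), with the target as teacher and the drafter as student.

The choice of training data poses a dilemma. The acceptance rate is an average over the teacher's responses, and these are expensive to generate. Zhou et al. therefore recommend *on-policy* data, which the student generates and the teacher only scores. Their Theorem 4.1 supports this choice, but it loses a factor of the response length $T$ in passing from on-policy loss to rejection rate. One source of data thus pays a factor $T$ in cost, and the other pays it in the guarantee. It is natural to ask whether this factor can be avoided, and what the cheapest source of data is.

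We answer both questions by treating distillation as a query problem in which one teacher pass scores any one sequence. Our main results are:

(i) **A characterization for all classes** (§4). We define the *ambiguity dimension* of a class of students and prove that it governs the optimal number of passes. The lower bound holds for all algorithms, and speculative data collection matches it.

(ii) **An efficient, near-optimal algorithm for log-linear students** (§5.1). We find the joint dependence on length, norm, accuracy and misspecification, up to a factor $\sqrt{\log T}$. The cost grows as $\sqrt T$.

(iii) **Separations from the standard recipes** (§5.2). Every mixture of teacher decoding and on-policy sampling can be nearly quadratically, or even exponentially, more expensive than the optimum. This holds for every divergence and optimizer, even when the teacher belongs to the student class.

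| Training data | Teacher passes |
|---|---|
| Decoded from the teacher | $\Theta(T)$ |
| On-policy, or any mixture with teacher decoding | $\Omega(T/\log^3T)$ |
| SpecDistill | $O(\sqrt T)$ |
| Any algorithm | $\Omega(\sqrt{T/\log T})$ |

*Table 1: Worst-case cost of reaching acceptance rate 0.99 for log-linear teachers and students of norm at most 2.*

## 2 Related Work

**Speculative decoding.** We use the block verification rule of Sun et al. (2025). Anari et al. (2025) observed that accepting whole sequences can gain quadratically over accepting single tokens, and used this for parallel sampling. Our upper bounds rely on the same effect.

Liu et al. (2023) proposed updating the drafter during SD. The closest analysis is by Qian et al. (2026), who relate speed to regret under an i.i.d. assumption. With bounded regret, their Lemma 1 yields $T$ tokens from order $T^{2/3}$ passes. For log-linear models we obtain the exponent $1/2$ without that assumption and prove it optimal.

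**Knowledge distillation for LLMs.** Standard recipes use teacher responses (Kim & Rush, 2016), student responses (Agarwal et al., 2024), or both (Wen et al., 2023). Xu et al. (2024) and Lei et al. (2026) collect data by drafting and verification, and report empirical gains. We do not claim that idea. Our contribution is to identify the optimal cost and a version of the idea that attains it.

**Learning theory.** Foster et al. (2024), Hanneke et al. (2026) and Doron-Arad et al. (2026) give guarantees independent of $T$, counting each teacher trajectory as one example. We also charge for producing the trajectory.

Our dimension and its learner build on Littlestone (1988), on trees with real-valued gaps (Attias et al., 2023), and on trees with error budgets (Filmus et al., 2023). Hidden paths are a familiar obstacle to querying autoregressive models; see, for example, Rege (2026). Our lower bound hides a path inside an arbitrary class, spending on each step only the tokens needed to make it readable.

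## 3 Background: Speculative Decoding

**Notation.** The vocabulary is finite and has at least two tokens. A prompt $x$ is drawn from a discrete distribution $X$, and a response $y$ has $T$ tokens. We write $p_t=p(\cdot\mid x,y_{<t})$ for the teacher's next-token distribution and $q_t$ for a drafter's. Besides total variation $D_{\rm TV}$ and the KL divergence $D_{\rm KL}$, we use the squared Hellinger distance
$$h(a,b)=1-\sum_v\sqrt{a(v)b(v)}.$$

**Students.** A known feature map $\phi$ sends each context to an input $z_t=\phi(x,y_{<t})$ in a set $\mathcal Z$. A *predictor* maps $\mathcal Z$ to next-token distributions, and a student class $\mathcal F$ is a set of predictors. Taking $\phi$ to be the identity covers networks trained end to end. An *instance* is a triple $(X,\phi,p)$, where the teacher $p$ is arbitrary.

A distillation algorithm may output any predictor $g$, inside or outside $\mathcal F$. The resulting drafter is $g\circ\phi$. It sees the context only through its features and does not keep learning after deployment.

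**Speculative sampling.** A *speculative step* drafts $k$ tokens, makes one teacher pass, and commits between $1$ and $k$ tokens by block verification (Algorithm 1, Appendix A.2). Repeating such steps produces exact samples from the teacher.

**Quality measure: rejection rate.** With expectations over $x\sim X$ and $y\sim p$, define
$$\operatorname{rej}(g)=\mathbb E\,\frac1T\sum_{t=1}^TD_{\rm TV}(p_t,g(z_t)),\qquad \operatorname{loss}(g)=\mathbb E\sum_{t=1}^Th(p_t,g(z_t)).$$
The acceptance rate of Zhou et al. is $1-\operatorname{rej}(g)$. We measure misspecification by a bound $\Delta$ on the loss of a student.

**Efficiency measure: teacher passes.** A *pass* takes any pair $(x,y)$ and returns $p_1,\dots,p_T$. All other computation is free. An algorithm is *$\varepsilon$-accurate at level $\Delta$* if, on every instance,
$$\mathbb E\operatorname{rej}(g)\le\operatorname{rej}(f)+\varepsilon\quad\text{for all }f\in\mathcal F\text{ with }\operatorname{loss}(f)\le\Delta.$$
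Its cost is its worst-case expected number of passes over instances that have such an $f$. Let $N(T,\Delta,\varepsilon)$ be the infimum of this cost. The algorithm may know $X$, $\phi$ and $\Delta$.

**Sample complexity.** Consider ordinary regression from i.i.d. pairs $(z,a)$, where $a$ is a next-token distribution and the risk of $g$ is $\mathbb E\,D_{\rm TV}(a,g(z))$. Let $n(\varepsilon)\ge1$ be the least sample size at which some rule has expected excess risk at most $\varepsilon$ over $\mathcal F$ for every discrete distribution. Negative excess counts as zero.

This number does not depend on $T$. A random position of a teacher response gives one such pair, so teacher decoding shows $N(T,\Delta,\varepsilon)\le n(\varepsilon)T$.

## 4 SpecDistill: Speculative Decoding for Knowledge Distillation

Two distributions at squared Hellinger distance $h$ can be told apart after about $1/h$ samples. A teacher can therefore spend about $1/h$ tokens to write one bit into its own context. Our dimension counts how many bits it can write, one after another, before the best student is determined.

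**Weighted examples.** An *example* $(z,a,\ell)$ consists of an input, a next-token distribution and a positive integer weight. For a list $S$ of examples, put
$$\operatorname{cost}_S(f)=\sum_{(z,a,\ell)\in S}\ell\,h(a,f(z)).$$
Two predictors are *$\varepsilon$-far* if their outputs have total variation distance at least $\varepsilon$ at some input. The list $S$ is *$(T,\Delta)$-ambiguous* if its weights sum to at most $T$ and two $\varepsilon$-far members of $\mathcal F$ both have cost at most $\Delta$.

**Definition 4.1 (Ambiguity dimension).** A *tree* is a complete binary tree whose inner nodes carry tuples $(z,a^0,a^1,\ell)$ with $\ell\,h(a^0,a^1)\ge1$. Moving to child $b$ yields the example $(z,a^b,\ell)$, so each branch is a list. We define $\Lambda_\varepsilon(T,\Delta)$ as one plus the largest depth of a tree all of whose branches are $(T,\Delta)$-ambiguous.

We assume that $\mathcal F$ has two $\varepsilon$-far members, since otherwise no passes are needed. Then $1\le\Lambda_\varepsilon(T,\Delta)\le T+1$. The definition allows any real $T>0$.

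**Choice of drafter.** Fix $n=n(\varepsilon)$ and $m=\lceil128n/\varepsilon\rceil$. The *rank* $\rho(S)$ is one plus the largest depth of a tree such that $S$ followed by any branch is $(mT,m\Delta)$-ambiguous. It is zero if $S$ itself is not ambiguous for these budgets.

To define the predictor $g_S$ at an input $z$, consider the examples $(z,a,\ell)$ whose addition leaves the rank unchanged. Output the distribution $a$ of one with the largest weight, or anything if there is none.

**Choice of training data.** SpecDistill draws $n$ prompts, starts with $S$ empty, and repeats the following.

1. Take a speculative step with drafter $g_S\circ\phi$, drafting to the end of the current response.
2. Let $h_t=h(p_t,g_S(z_t))$, and let $H$ be the sum of $h_t$ over the positions just committed. If $H>1/32$, choose one such position with probability $h_t/H$ and append $(z_t,p_t,\lceil1/h_t\rceil)$ to $S$.
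3. If $\rho(S)=0$, stop and output a member of $\mathcal F$ of cost at most $m\Delta$, or any member if there is none.
4. If all $n$ responses are complete, stop and apply the regression rule to one uniformly random position of each.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following holds for every class $\mathcal F$, every $\varepsilon\in(0,1]$ with $n=n(\varepsilon)<\infty$, and every $T\ge1$.*

*(a) For every $\Delta\ge0$, SpecDistill gives*
$$N(T,\Delta,3\varepsilon)\le8n+8\Lambda_\varepsilon(mT,m\Delta)\le\frac{Cn}{\varepsilon}\,\Lambda_\varepsilon(T,\Delta).$$

*(b) For every $\Delta\ge1$,*
$$N(T,\Delta,\varepsilon/40)\ge\frac{c\,\varepsilon}{\log(2T)}\,\Lambda_\varepsilon(T,\Delta).$$

The proof is in Appendices A.2–A.4. For (a), a speculative step has constant probability of either finishing the response or accumulating $H>1/32$. In the second case the rank drops. Sampling a position in proportion to $h_t$ and weighting it by $1/h_t$ keeps every good student within budget, although the algorithm does not know where that student errs.

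For (b), the teacher writes a secret branch of the tree into its response. Only at the leaf does it show which of two far students is right. A pass reveals nothing beyond its first wrong turn, so it uncovers at most two bits in expectation.

The condition $\Delta\ge1$ asks the algorithm to tolerate a loss of just $1/T$ per token. Batching does not remove the lower bound. With $W$ passes per round, (b) holds for the number of rounds after division by $O(\log 2W)$.

## 5 Applications

### 5.1 Log-linear students

Computing ranks is intractable in general. For log-linear students, gradient descent can take its place. Let
$$q_\theta(v\mid c)\propto q_0(v\mid c)\exp\langle\theta,\psi(c,v)\rangle,\qquad\|\psi(c,v)\|\le1,\quad\|\theta\|\le B.$$
Here $c$ is the context, $q_0$ is a base model with full support, and the dimension is arbitrary. The input $\phi(c)$ consists of $q_0(\cdot\mid c)$ and $\psi(c,\cdot)$. This covers training an output head or a linearized network.

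**Theorem 5.1.** *Let $B\ge1$, $0<\varepsilon\le1/100$ and $0\le\Delta\le\varepsilon^2T/2$. Consider all instances for which some $\theta^*$ with $\|\theta^*\|\le B$ satisfies $\mathbb E\sum_tD_{\rm KL}(p_t\|q_{\theta^*,t})\le\Delta$ on teacher responses.*

*(a) Speculative steps interleaved with gradient steps give a student of norm at most $B$ and expected rejection rate at most $\varepsilon$. The expected number of passes is*
$$O\!\left(\frac{B^2}{\varepsilon^2}\Big(1+\Delta+\varepsilon\sqrt T\Big)\right).$$

*(b) Every algorithm with expected rejection rate at most $\varepsilon$ on these instances needs, on one with a two-token vocabulary, an expected number of passes that is*
$$\Omega\!\left(\frac{B^2}{\varepsilon^2}\Big(1+\Delta+\varepsilon\sqrt{T/\log(2T)}\Big)\right).$$

We prove this in Appendix A.5. The proof also shows that, for any $n$, one can generate $n$ exact, independent teacher responses in $O(n(1+\Delta)+B\sqrt{nT})$ expected passes. These come with all their next-token distributions, so they can replace teacher decoding in any recipe.

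### 5.2 Standard recipes

A *standard recipe* obtains each response in one of two ways. It decodes the response from the teacher, at a cost of $T$ passes. Or it samples the response, from the first token on, from a student of its choice at any positive temperature, and spends one pass on it. Everything else may be arbitrary and adaptive. This includes SeqKD, $f$-Distill, on-policy GKD, and every DistillSpec recipe with model-generated data.

**Theorem 5.2.** *Fix $0<\varepsilon\le1/20$, let $T$ be large, and require expected rejection rate at most $\varepsilon$ for all teachers in the student class.*

*(a) For log-linear students with $B=2$, standard recipes need $\Omega(T/\log^3T)$ expected passes, while $O(\sqrt T)$ suffice.*

*(b) There is a class, depending on $T$, for which standard recipes need $\Omega(T)$ expected passes, while $O(\log^3T)$ suffice.*

The proof is in Appendix A.6. The instance has a single prompt, so revisiting prompts does not help. The first few tokens select one of many short secret paths. Following any one path to its end is enough, but a recipe that restarts its response rarely returns to the same path. Speculative decoding keeps its committed prefix.

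### 5.3 Capacity versus cost trade-off

The following bound, proved in Appendix A.3, makes Theorem 4.2 easy to apply.

**Proposition 5.3.** *Suppose there are $\mathcal N$ predictors such that each $f\in\mathcal F$ is within $h$-distance $\eta$ of one of them at all inputs. Then, for $\Delta\le T$,*
$$1+\lfloor\Delta\rfloor\le\Lambda_\varepsilon(T,\Delta)\le1+9(\ln\mathcal N+2T\eta+2\Delta).$$

In the examples below, $\varepsilon$ is small and fixed, and $1\le\Delta\le T$. In each of them $n(\varepsilon)$ is finite by uniform convergence.

**Parametric networks.** Suppose the logits are uniformly Lipschitz in $d$ bounded parameters. Taking $\eta=1/T$ gives $\Delta\le\Lambda_\varepsilon=O(\Delta+d\log 2T)$. Once $\Delta\ge d\log 2T$, the cost of distillation is therefore governed by the best student's Hellinger loss.

**Lipschitz students.** Take two tokens, with logits $\pm f(z)$ for a 1-Lipschitz function $f:[0,1]^d\to[-1,1]$. Then
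$$\Lambda_\varepsilon=\Theta_d\big(\Delta+T^{d/(d+2)}\big).$$
The upper bound uses $\ln\mathcal N=O_d(\eta^{-d/2})$ (Kolmogorov & Tikhomirov, 1959). For the lower bound, assign the points of a grid of spacing $2\xi$ in $[0,1/2]^d$ to the levels of a tree. Use values $\pm\xi$ and weights $\Theta(\xi^{-2})$, with $\xi=\Theta_d(T^{-1/(d+2)})$. Every branch has two Lipschitz extensions that differ by a constant at $(1,\dots,1)$.

**Thresholds.** For deterministic thresholds on $[0,1]$, binary search gives $\Lambda_\varepsilon=T+1$. A constant number of teacher responses suffices to learn this class. Yet no algorithm improves on teacher decoding by more than a factor $O(\log T)$.

## 6 Conclusion

We characterized how the number of teacher passes needed for distillation grows with response length and misspecification. Collecting data by speculative decoding is near-optimal for every learnable class, while teacher decoding and on-policy sampling can both be far from optimal.

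The bounds are worst-case over feature maps and count passes rather than arithmetic. For general classes, the algorithm is not computationally efficient, and the two bounds differ by a factor $O(n(\varepsilon)\varepsilon^{-2}\log 2T)$. Closing that gap, as Theorem 5.1 nearly does for log-linear students, remains open.

## Appendix A: Method

### A.1 Facts about divergence functions

We use the standard inequalities
$$2h\le D_{\rm KL},\qquad2D_{\rm TV}^2\le D_{\rm KL},\qquad h(a,c)\le2h(a,b)+2h(b,c).$$
The likelihood test between $a$ and $b$ on $L$ independent samples errs, under either hypothesis, with probability at most $(1-h(a,b))^L$.

On the vocabulary $\{\pm1\}$, let $\mu_\xi(v)\propto e^{\xi v}$. For $0\le\xi\le1$, direct calculation gives
$$D_{\rm TV}(\mu_\xi,\mu_{-\xi})=\tanh\xi\ge\xi/2,\qquad1-h(\mu_\xi,\mu_{-\xi})=1/\cosh\xi\le e^{-\xi^2/4}.\tag{1}$$

### A.2 Speculative steps

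**Algorithm 1** (block verification of Sun et al. (2025), without the bonus token). Positions are counted from the current context.

1. Sample $y_1,\dots,y_k$ from the drafter $q$, and obtain $p_1,\dots,p_k$ in one pass.
2. Set $w_0=1$ and $w_i=\min\{1,w_{i-1}p_i(y_i)/q_i(y_i)\}$.
3. *Stage $k$:* with probability $w_k$, commit $y_{1:k}$ and stop.
4. *Stages $i=k-1,\dots,0$:* let $r_i=(w_ip_{i+1}-q_{i+1})_+$, with total mass $|r_i|$. With probability $|r_i|/(|r_i|+1-w_i)$, commit $y_{1:i}$ followed by a token drawn from $r_i/|r_i|$, and stop.

Write $P_i$ and $Q_i$ for the probabilities of $y_{1:i}$ under $p$ and $q$.

**Lemma A.1.** *Draw $y\sim p$ and an independent uniform $U\in(0,1)$. Let $\tau$ be the first $i\le k$ with $Q_i/P_i<U$, or $k$ if there is none. The committed block has the law of $y_{1:\tau}$.*

*Proof.* We claim that, given the drafted prefix $y_{1:i}$, the algorithm stops at a stage $\ge i$ with probability $w_i$. This holds for $i=k$. If it holds for $i+1$, then given $y_{1:i}$ the algorithm stops at a stage $>i$ with probability
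$$\sum_v\min\{q_{i+1}(v),w_ip_{i+1}(v)\}=w_i-|r_i|.$$
So it reaches stage $i$ with probability $1-w_i+|r_i|$ and stops there with probability $|r_i|$. This proves the claim. In particular, the algorithm stops, and it almost surely never reaches a stage with denominator zero.

Blocks with $P_i=0$ are never committed. For the others, let $m_i=\min_{0\le j\le i}Q_j/P_j$. Induction gives $Q_iw_i=P_im_i$, with both sides read as zero if $Q_i=0$. Hence stage $i-1$ commits $y_{1:i}$ with probability
$$Q_{i-1}r_{i-1}(y_i)=(P_im_{i-1}-Q_i)_+=P_i(m_{i-1}-m_i),$$
and stage $k$ commits $y_{1:k}$ with probability $P_km_k$. This is the stated law. ∎

Call a step *productive* if it commits $k$ tokens or if $\sum_{i\le\tau}h(p_i,q_i)>1/32$.

**Lemma A.2.** *Suppose an algorithm extends responses to $n$ independent prompts by speculative steps, and may stop early. Suppose its choices use only its own randomness, the prompts, the committed tokens, and the teacher's distributions at committed positions. Then its committed tokens can be coupled to be prefixes of $n$ independent teacher responses, and*
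$$\mathbb E[\text{passes}]\le8\,\mathbb E[\text{productive steps}].$$

*Proof.* Draw the responses in advance, and simulate each step by revealing tokens until the time $\tau$ of Lemma A.1. This is a stopping time, so the unrevealed tokens keep the teacher's conditional law. This gives the coupling.

It remains to show that each step is productive with conditional probability at least $1/8$. Put $h_i=h(p_i,q_i)$ and $Z_i=\sqrt{Q_i/P_i}$. Under $p$,
$$\mathbb E[Z_i\mid y_{<i}]=(1-h_i)Z_{i-1},$$
and $Z_i^2$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives $\Pr(\max_iZ_i\ge s)\le s^{-2}$, so $\mathbb E\max_iZ_i\le2$.

Let $\nu$ be the earlier of the first $i$ with $Z_i<1/2$ and the last $i\in\{0,\dots,k\}$ with $h_1+\dots+h_i\le1/32$. This is a stopping time, because $y_{1:i}$ determines $h_{i+1}$. Therefore
$$\mathbb E(1-Z_\nu)^2\le2-2\,\mathbb EZ_\nu=2\,\mathbb E\sum_{i\le\nu}Z_{i-1}h_i\le\frac18.$$
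It follows that $\Pr(Z_\nu<1/2)\le1/2$.

If $U\le1/4$ and the step is unproductive, then $Z_\tau<1/2$ and $\sum_{i\le\tau}h_i\le1/32$, so $Z_\nu<1/2$. Since $U$ is independent of $Z_\nu$, the step is productive with probability at least $\frac14\cdot\frac12$. ∎

### A.3 Properties of the dimension and the upper bound

**Lemma A.3.** *For every integer $K\ge1$, $\Lambda_\varepsilon(KT,K\Delta)\le3K\Lambda_\varepsilon(T,\Delta)$.*

*Proof.* Let $r=\Lambda_\varepsilon(T,\Delta)$. Every tree of depth $r$ has a branch that is not $(T,\Delta)$-ambiguous. So every tree of depth at least $3Kr$ has a branch beginning with $3K$ consecutive pieces, none of which is $(T,\Delta)$-ambiguous.

Suppose this branch were $(KT,K\Delta)$-ambiguous, with witnesses $f^0,f^1$. On each piece, either the weights exceed $T$, or $f^0$ costs more than $\Delta$, or $f^1$ does. Each alternative can occur fewer than $K$ times, a contradiction. ∎

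**Lemma A.4.** *If $\rho(S)\ge1$ and $\ell\,h(a,g_S(z))\ge1$, then appending $(z,a,\ell)$ lowers the rank.*

*Proof.* Appending an example or raising a weight cannot raise the rank. Examples that preserve a positive rank have weight at most $mT$, so $g_S$ is well defined.

Suppose $(z,a,\ell)$ preserves the rank. Then $(z,g_S(z),\ell^*)$ preserves it for some $\ell^*\ge\ell$, and hence so does $(z,g_S(z),\ell)$. Join the two witnessing trees under the root $(z,a,g_S(z),\ell)$. The new tree shows that $S$ has rank at least $\rho(S)+1$, a contradiction. ∎

*Proof of Theorem 4.2(a).* The rank starts at $\Lambda_\varepsilon(mT,m\Delta)$. By Lemma A.4, every productive step completes a response or lowers the rank. Lemma A.2 gives the first bound on passes, and Lemma A.3 gives the second.

For accuracy, fix $f\in\mathcal F$ with $\operatorname{loss}(f)\le\Delta$. Condition on a committed block with $H>1/32$. For any nonnegative numbers $e_t$, the sampled position satisfies
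$$\mathbb E\big[\lceil1/h_t\rceil e_t\big]\le\sum_{t:\,h_t>0}\frac{h_t}{H}\cdot\frac{2e_t}{h_t}\le64\sum_te_t.$$
Apply this with $e_t=1$ and with $e_t=h(p_t,f(z_t))$, and sum over blocks. By the coupling in Lemma A.2, the final list has expected total weight at most $64nT$, and $\mathbb E\operatorname{cost}_S(f)\le64n\Delta$. By Markov's inequality, with probability at least $1-\varepsilon$, the total weight is at most $mT$ and $\operatorname{cost}_S(f)\le m\Delta$.

On this event, if the algorithm stops with rank zero, its output is not $\varepsilon$-far from $f$. Its excess rejection rate is then at most $\varepsilon$.

If the algorithm instead uses the regression rule, its output is that rule applied to the $n$ coupled responses. Their random positions form an i.i.d. sample whose risk is $\operatorname{rej}$. The positive part of the rule's excess risk has unconditional expectation at most $\varepsilon$.

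The failure event and the two stopping cases thus contribute at most $3\varepsilon$ in total. ∎

*Proof of Proposition 5.3.* For the lower bound, use $\lfloor\Delta\rfloor$ levels of weight $1$, labelled by two distinct point masses. Every predictor has cost at most $\Delta$ on every branch.

For the upper bound, take a tree of depth $R$ with ambiguous branches. On each branch, some cover element has cost at most $2\Delta+2T\eta$. For a fixed cover element $f'$, at least one of the two examples at each node costs at least $1/4$. So a uniformly random branch satisfies
$$\mathbb E\,e^{-\operatorname{cost}(f')}\le\Big(\frac{1+e^{-1/4}}2\Big)^R\le e^{-R/9}.$$
Summing over the cover gives $e^{-2\Delta-2T\eta}\le\mathcal Ne^{-R/9}$. ∎

### A.4 The lower bound

**Locks.** A *lock* of depth $R$ assigns an input $z_u$ and distributions $a_u^0,a_u^1$ to each binary string $u$ of length at most $R$. Each inner node also has a segment length.

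The feature map starts at the root. At an inner node $u$, it outputs $z_u$ for one segment. It then moves to child $ub$, where $a_u^b$ gives that segment the larger likelihood, with ties going to $b=0$. At a leaf $u$, it outputs $z_u$ until the response ends.

A *key* $s\in\{0,1\}^{R+1}$ defines a teacher. At node $u$, the teacher uses $a_u^{s_{|u|+1}}$ if $u$ is a prefix of $s$, and the uniform distribution otherwise. The feature map does not depend on the key.

Call the lock *$\delta$-hard* if:

- the segments on every branch have total length at most $T/2$;
- for every key, the teacher's response reaches leaf $s_{1:R}$ with probability at least $1/2$;
- $D_{\rm TV}(a_u^0,a_u^1)\ge\delta$ at every leaf.

**Lemma A.5.** *Give each of $M$ equally likely prompts a $\delta$-hard lock of depth $R$, with independent uniform keys. If an algorithm makes at most $M(R+1)/4$ passes on average, its average rejection rate is at least $\delta/16$.*

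*Proof.* A queried response determines a leaf $u$. Reveal the key of its prompt bit by bit, through the first disagreement with $u$. If $u=s_{1:R}$, reveal the entire key. This information determines the answer to the pass, and the unrevealed bits remain independent and uniform.

A pass reveals more than $i$ new bits only if $u$ matches the next $i$ unknown bits. This has probability at most $2^{-i}$. So each pass reveals at most two new bits in conditional expectation, and the expected number of fully revealed keys is at most $M/2$.

For any other key, the last bit is uniform given the output $g$ and the leaf $u=s_{1:R}$. By the triangle inequality, the average error of $g(z_u)$ is at least $\delta/2$. With probability at least $1/2$, the teacher spends at least $T/2$ positions at this leaf. The average rejection rate on that prompt is therefore at least $\delta/8$. ∎

For $M=1$, a round of $W$ simultaneous passes reveals at most $\sum_{i\ge0}\min\{1,W2^{-i}\}\le\log_2W+3$ new bits in expectation. This proves the claim about batching in §4.

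*Proof of Theorem 4.2(b).* Let $\lambda=\lceil\ln(2T^2)\rceil$ and $K=\lceil64\lambda/\varepsilon\rceil$. Take a tree with $(T/K,\Delta/K)$-ambiguous branches and depth
$$R=\Lambda_\varepsilon(T/K,\Delta/K)-1\le T/K.$$
Turn it into a lock by giving each node of weight $\ell$ a segment of length $\lambda\ell$. Each leaf $u$ has two $\varepsilon$-far witnesses $f_u^0,f_u^1$. Choose $z_u$ where they differ by at least $\varepsilon$, and set $a_u^b=f_u^b(z_u)$.

The segments on a branch have total length at most $\lambda T/K\le T/2$. Each segment on the key's branch is misread with probability at most $e^{-\lambda}$. So the teacher leaves that branch with probability at most $R/(2T^2)$. The lock is therefore $\varepsilon$-hard.

For the key $(u,b)$, the student $f=f_u^b$ agrees with the teacher at leaf $u$. Since $\Delta\ge1$,
$$\operatorname{loss}(f)\le\frac{\lambda\Delta}K+\frac R{2T}\le\Delta,\qquad\operatorname{rej}(f)\le\frac\lambda K+\frac R{2T^2}\le\frac\varepsilon{32}.$$
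An $\varepsilon/40$-accurate algorithm thus has expected rejection rate below $\varepsilon/16$ for every key. Lemma A.5 with $M=1$ and Lemma A.3 show that its cost is at least
$$\frac{R+1}4\ge\frac{\Lambda_\varepsilon(T,\Delta)}{12K}.\qquad∎$$

### A.5 Log-linear students

The next lemma is the usual analysis of online gradient descent for smooth losses (cf. Srebro et al., 2010).

**Lemma A.6.** *Let each $L_j(\theta)$ be a sum of $D_{\rm KL}(p_t\|q_{\theta,t})$ over at most $\gamma$ contexts. Start at $\theta_1=0$, and let $\theta_{j+1}$ be the projection of $\theta_j-\nabla L_j(\theta_j)/(2\gamma)$ onto the ball of radius $B$. Then*
$$\sum_jL_j(\theta_j)\le2\gamma B^2+2\sum_jL_j(\theta^*).$$

*Proof.* The gradient of one term is $\sum_v(q_{\theta,t}(v)-p_t(v))\psi(c,v)$. Its norm is at most $\sqrt{2D_{\rm KL}(p_t\|q_{\theta,t})}$, by Pinsker's inequality. So $\|\nabla L_j\|^2\le2\gamma L_j$. Convexity of $L_j$ gives
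$$\|\theta_{j+1}-\theta^*\|^2\le\|\theta_j-\theta^*\|^2-\frac{L_j(\theta_j)}{2\gamma}+\frac{L_j(\theta^*)}\gamma.$$
Sum over $j$. ∎

*Proof of Theorem 5.1(a).* Generate $n$ responses by speculative steps with block length $\gamma=\lceil\sqrt{nT}/B\rceil$, shortened at the end of a response. Step $j$ uses the drafter $q_{\theta_j}$, and then applies the update of Lemma A.6 to the committed positions.

At most $n+nT/\gamma$ steps commit their full block length. Every other productive step has $L_j(\theta_j)>1/16$, because $D_{\rm KL}\ge2h$. Also $\mathbb E\sum_jL_j(\theta^*)\le n\Delta$. Lemmas A.2 and A.6 give
$$\mathbb E[\text{passes}]\le8\big(n+nT/\gamma+32\gamma B^2+32n\Delta\big).$$
If $B^2\le nT$, this is $O(n(1+\Delta)+B\sqrt{nT})$. Otherwise the same bound holds because there are at most $nT$ steps.

Now restart Lemma A.6 with $\gamma=T$, using one stored response per update. This needs no further passes. Output the average $\bar\theta$ of the first $n$ iterates. Each iterate is independent of the response on which it is updated, so convexity gives
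$$\mathbb E\sum_tD_{\rm KL}(p_t\|q_{\bar\theta,t})\le2TB^2/n+2\Delta$$
on a fresh teacher response. By Pinsker's and Jensen's inequalities, the expected rejection rate is at most $\sqrt{B^2/n+\Delta/T}$. Take $n=\lceil2B^2/\varepsilon^2\rceil$. ∎

*Proof of Theorem 5.1(b).* Use the vocabulary $\{\pm1\}$, a uniform base model, and $\psi(c,v)=v\,e(c)$, where $e(c)$ is a basis vector or zero. The student then outputs $\mu_{\langle\theta,e(c)\rangle}$. Set
$$\beta=40\varepsilon,\qquad M=\Big\lfloor\frac{B^2}{2\beta^2}\Big\rfloor\ge\frac{B^2}{4\beta^2},\qquad R=\Big\lfloor\beta\sqrt{\frac T{10\ln(2T)}}\Big\rfloor.$$
Build $M$ locks of depth $R$, with a separate basis vector for every node. Leaves have distributions $\mu_{\pm\beta}$. Inner nodes, if any, have distributions $\mu_{\pm\xi}$ with $\xi=\beta/\sqrt R$, and segment length $\ell=\lceil4\ln(2T)/\xi^2\rceil$.

Then $R\ell\le5R^2\ln(2T)/\beta^2\le T/2$. By (1), each segment is misread with probability at most $1/(2T)$, and the locks are $20\varepsilon$-hard. The teacher is exactly log-linear, with nonzero coefficients only along the keys. Its squared norm is at most $2M\beta^2\le B^2$. Since $20\varepsilon/16>\varepsilon$, Lemma A.5 forces
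$$\frac{M(R+1)}4=\Omega\Big(\frac{B^2}{\varepsilon^2}\big(1+\varepsilon\sqrt{T/\log(2T)}\big)\Big)$$
expected passes.

For the remaining term, take $R=\lfloor\Delta\rfloor\le T/2$ instead. Give inner nodes zero features, segments of length one, and the two point masses as distributions. Keep the same leaf construction. The student that matches the leaves has squared norm $M\beta^2\le B^2$ and total KL loss $R\ln2\le\Delta$. Lemma A.5 forces $\Omega(B^2\Delta/\varepsilon^2)$ passes. The larger of the two bounds is at least half their sum. ∎

### A.6 Standard recipes

*Proof of Theorem 5.2.* We use the two-token model of A.5 and one prompt. Set
$$r=\lceil4\ln(30T)\rceil,\qquad R=2r,\qquad\ell=\lfloor T/(4R)\rfloor,\qquad\xi^2=4\ln(2T)/\ell.$$
Thus $\xi^2=\Theta(\log^2T/T)$. Let $M\le T/2$ be a power of two, chosen below.

**The instance.** The first $\log_2M$ tokens have zero features and select an index $j\in[M]$. This index is uniform under every student at every positive temperature.

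The response then enters the $j$th of $M$ locks of depth $R$. Inner nodes have separate basis vectors, distributions $\mu_{\pm\xi}$, and segments of length $\ell$. Leaf vectors are shared between locks: the leaf $(u',u'')\in\{0,1\}^r\times\{0,1\}^r$ has the basis vector $e_{u'\oplus u''}$.

Draw $\omega_1,\dots,\omega_M,\kappa\in\{0,1\}^r$ and $b\in\{\pm1\}$ independently and uniformly. The teacher is log-linear. In lock $j$, it has coefficients $\pm\xi$ that steer along the branch $(\omega_j,\omega_j\oplus\kappa)$. It has coefficient $b$ on $e_\kappa$, and zero elsewhere. Its squared norm is $MR\xi^2+1$. By (1), with probability at least $1/2$, its response spends at least $T/2$ positions at the input $e_\kappa$.

**A run that ignores $\kappa$ and $b$.** Suppose a standard recipe makes at most $M/8$ passes on average. Run it against a modified teacher that keeps only the coefficients on the first $r$ levels of each lock. Abort before it exceeds $M$ passes. Since $M<T$, this run never decodes a teacher response. It is independent of $(\kappa,b)$.

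Call a pass on lock $j$ *revealing* if its leaf satisfies $u'=\omega_j$ or $u'\oplus u''=\kappa$. The two teachers answer all other passes identically. The second condition occurs during the run with probability at most $M2^{-r}$.

For the first condition, reveal bits of $\omega_j$ as in Lemma A.5, and let $Y_j$ count them. A pass enters lock $j$ with conditional probability $1/M$. If it does, the increase in $Y_j$ is stochastically dominated by a variable $G$ with $\Pr(G=i)=2^{-i}$ for $i\ge1$. Since $\mathbb E(4/3)^G=2$,
$$\mathbb E(4/3)^{Y_j}\le(1+1/M)^M\le e.$$
The condition $u'=\omega_j$ implies $Y_j=r$. So the probability of any revealing pass is at most
$$eM(3/4)^r+M2^{-r}\le\frac{(e+1)M}{30T}\le\frac18.$$

If the modified run aborts without a revealing pass, the real run exceeds $M$ passes. By Markov's inequality, this has probability at most $1/8$. So with probability at least $3/4$, the modified run finishes without a revealing pass and equals the real run. That event, the modified run's output and $\kappa$ are jointly independent of $b$. The average rejection rate is therefore at least
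$$\frac34\cdot\frac12\cdot\frac12\cdot\frac{\tanh1}2>\frac1{20}.$$
Hence every standard recipe needs more than $M/8$ expected passes on some teacher.

**Part (a).** Let $M$ be the largest power of two not exceeding $3/(R\xi^2)$. Then $M=\Theta(T/\log^3T)$, and the teacher has norm at most $2$. The upper bound is Theorem 5.1(a) with $\Delta=0$ and accuracy $\min\{\varepsilon,1/100\}$.

**Part (b).** Let $M$ be the largest power of two not exceeding $T/2$. The inputs are the basis vectors above and zero. Let $\mathcal F$ consist of all parameters with inner coefficients in $[-\xi,\xi]$ and exactly one nonzero leaf coefficient, equal to $\pm1$. This class contains all the teachers above, so standard recipes need $\Omega(T)$ passes.

Setting the inner coefficients to zero gives a cover of size $2^{r+1}=T^{O(1)}$. Its error is at most $\xi^2$ in $h$ and at most $\xi$ in total variation. By Hoeffding's inequality, empirical risk minimization over this cover gives $n(\varepsilon/3)=O(\log T)$, so $m=O(\log T)$. Proposition 5.3 gives
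$$\Lambda_{\varepsilon/3}(mT,0)=O(\log T+mT\xi^2)=O(\log^3T).$$
Theorem 4.2(a) completes the proof. ∎
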